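# Efficient prediction without efficient selection: response-specific models in high-dimensional normal multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under Mahalanobis loss in normal multivariate linear regression with $n$ observations, $k$ explanatory variables and $p$ responses. Each response may have its own model, and the error covariance matrix is unknown. We show that when $p$ is proportional to $n$ and each response chooses among $k\to\infty$ nested models, every selection rule is asymptotically inefficient at some parameter sequence where $C_p$ with known covariance is efficient. For a suitable candidate set, the same holds for every model averaging rule. The obstruction is removed by adding back to the fit the large singular components of its residual matrix. If $n-k-p-1\ge c_0n$ for a fixed $c_0>0$ and $n$ is large, a corrected average based on the modified $C_p$ satisfies an oracle inequality with leading constant one, for every mean matrix, nonsingular covariance matrix and candidate set. When the full model is correct, the remainder is logarithmic in the number of candidates, which is the optimal order even for known covariance. Otherwise there is one additional explicit term. For product candidate sets, a convex quadratic program with one variable per response and per option gives the same inequality, with the logarithmic term multiplied by a conditioning factor.

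Key words: Aggregation; Asymptotic efficiency; High-dimensional statistical inference; Model selection; Oracle inequality.

## 1 Introduction

A basic aim of variable selection is to predict as well as the best candidate model. In univariate regression, the $C_p$ criterion of Mallows (1973) achieves this asymptotically under suitable conditions (Shibata 1981, 1983, Li 1987, Shao 1997). For multivariate regression, Imori (2023) proved that the modified $C_p$ ($MC_p$) of Fujikoshi and Satoh (1997) remains efficient when the number $p$ of responses is proportional to the sample size $n$. That paper also allows different responses to use different models.

These two features are hard to combine. The efficiency theorem requires the logarithm of the number of candidates to be $o(n)$, whereas two options per response already give $2^p$ candidates. Imori (2023) closes by asking how the restriction on the number of models can be relaxed when every response has its own model, and suggests an additional penalty of the kind introduced by Yang (1999).

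When the covariance is known, large candidate sets are well understood. Weighted averages attain the risk of the best of $K$ least squares or affine estimators up to a term of order $\log K$ (Leung and Barron 2006, Bellec 2018; see also Dai, Rigollet, Xia and Zhang 2014, Peng 2026). An unknown scalar variance is treated by Giraud (2008) and Bellec (2018). With an unknown covariance matrix, Liao, Wan, He and Zou (2022) develop asymptotic theory for multivariate model averaging. Solnon, Arlot and Bach (2012) prove oracle inequalities under Euclidean loss, with a remainder that, for general finite families, involves powers of $p$ and of the condition number. To our knowledge, no inequality with leading constant one and remainder of order $\log K$ is available for an unstructured covariance matrix of dimension proportional to $n$. Such a matrix cannot be estimated consistently, and the Mahalanobis loss itself depends on it.

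In the present paper, we answer Imori's question for normal errors. The answer has two parts.

First, no penalty can make selection efficient in general. Suppose that $p/n$ has a positive limit and each response chooses its own order among a growing number of nested models. Then every selection rule loses a constant factor at some parameter sequence satisfying all of Imori's other conditions. For a suitable set with at most two options per response, every model averaging rule, including those of the type proposed by Hansen (2007), also loses a constant factor.

Second, efficient prediction is nevertheless possible. We add back to the fit those singular components of its standardized residual matrix that exceed a constant multiple of $\sqrt n$. Suppose that $(k+p)/n$ is bounded away from one and the full model is correct. Then a corrected weighted average $\tilde\Gamma$ of $K$ candidates satisfies, for large $n$,

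$$\text{risk of }\tilde\Gamma\ \le\ \text{risk of the best candidate}+C(1+\log K),$$

where $C$ depends on neither the mean, the covariance, the design nor the candidates. If the full model is wrong, one explicit term is added. It is negligible under Imori's condition on misspecification.

Our weights are those of $Q$-aggregation (Rigollet 2012, Dai, Rigollet and Zhang 2012), essentially in the form given by Bellec (2018), whose Theorem 5.1 is the closest known-covariance counterpart of our main theorem. Singular value thresholding is a standard tool in reduced rank regression (Bunea, She and Wegkamp 2011). Here no rank assumption is made, and thresholding serves to cancel the error caused by estimating the covariance. The constant in Bellec's theorem depends on operator norms that are unbounded in our setting. We avoid this dependence by a Gaussian change of variables, a finite-dimensional case of the formula of Ramer (1974).

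Section 2 sets up the framework and defines the correction. Section 3 states the oracle inequalities and their consequences. Section 4 proves the inefficiency of selection and averaging, and Section 5 concludes. The remaining proofs are in the Supplementary materials.

## 2 Model selection framework

### 2.1 True and candidate models

Let $Y=(y_1,\dots,y_p)$ be an $n\times p$ matrix with mean $\Gamma$. The rows of $Y-\Gamma$ are independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Let $X=(x_1,\dots,x_k)$ be a non-stochastic $n\times k$ matrix of rank $k$, and let $P$ be the orthogonal projection onto its column space. We do not assume $P\Gamma=\Gamma$. All objects may depend on $n$.

A candidate model is $M=(M_1,\dots,M_p)$ with $\emptyset\ne M_j\subset M_F=\{1,\dots,k\}$. Let $P_{M_j}$ be the orthogonal projection onto the span of $\{x_i:i\in M_j\}$, and put

$$\hat\Gamma(M)=(P_{M_1}y_1,\dots,P_{M_p}y_p),\qquad \mathrm{df}(M)=\sum_{j=1}^p\operatorname{tr}P_{M_j}.$$

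The candidate set $\mathcal M$ is any non-stochastic set of such models.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|A\|_B^2=\operatorname{tr}(ABA^\top)$. The symbol $\preceq$ denotes the positive semidefinite order.

### 2.2 Loss and risk functions

The loss of an estimate $F$ of $\Gamma$ is

$$L(F)=\|F-\Gamma\|_{\Sigma^{-1}}^2 .$$

Put $L(M)=L(\hat\Gamma(M))$, $R(M)=\mathbb E L(M)$, $L^*=\min_{\mathcal M}L(M)$ and $R^*=\min_{\mathcal M}R(M)$. The variance part of $R(M)$ is $\|A(M)\|^2$, where

$$A(M)=(\Sigma^{-1/2}\otimes I_n)\operatorname{diag}(P_{M_1},\dots,P_{M_p})(\Sigma^{1/2}\otimes I_n).$$

This matrix has $\mathrm{df}(M)$ unit eigenvalues, so $R(M)\ge\mathrm{df}(M)\ge p$.

Let $\omega_1\ge\dots\ge\omega_p$ be the eigenvalues of $\Sigma^{-1/2}\Gamma^\top(I_n-P)\Gamma\Sigma^{-1/2}$. We measure misspecification of the full model by

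$$\Xi=\sum_{i=1}^p\frac{\omega_i^2}{n+\omega_i}.$$

It vanishes if $P\Gamma=\Gamma$. Because $L(M)\ge\sum_i\omega_i$ for every $M$, we always have

$$\Xi\le\min\{1,\omega_1/n\}R^*. \tag{1}$$

### 2.3 Correction method and asymptotic efficiency

Let $\nu=n-k-p-1>0$ and $Q=\nu\{Y^\top(I_n-P)Y\}^{-1}$. The modified $C_p$ is

$$MC_p(M)=\|Y-\hat\Gamma(M)\|_Q^2+2\,\mathrm{df}(M),$$

and $\hat M$ denotes its minimizer over $\mathcal M$. All minimizers are chosen measurably.

Fix a threshold $\tau>0$. For a fit $F$ with $PF=F$, let $\Pi_F$ be the orthogonal projection onto the span of the eigenvectors of $(PY-F)Q(PY-F)^\top$ whose eigenvalues exceed $\tau n$. The *corrected fit* is

$$F^+=F+\Pi_F(PY-F). \tag{2}$$

A corrected fit can be better than every candidate, so we use one-sided versions of asymptotic loss efficiency (ALE) and asymptotic mean efficiency (AME). An estimator $F$ has ALE if $\Pr\{L(F)\le(1+\varepsilon)L^*\}\to1$ for every $\varepsilon>0$. It has AME if $\limsup\mathbb EL(F)/R^*\le1$.

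Imori (2023) proved both properties for $\hat\Gamma(\hat M)$ under the following conditions, the last of which is used only for AME.

- **(C1)** $k/n\to c_k$ and $p/n\to c_p$, with $c_k+c_p<1$.
- **(C2)** $\omega_1=o(n)$.
- **(C3)** $\max_{\mathcal M}\|A(M)\|_{\rm op}\le C_A$ for a constant $C_A$.
- **(C4)** $\sum_{\mathcal M}\delta^{R(M)}\to0$ for every $\delta\in(0,1)$.
- **(C5)** $\log\#\mathcal M=o(n)$.
- **(C6)** $\max_{\mathcal M}R(M)/R^*=O(\exp(n^{\gamma_0}))$ for some $\gamma_0\in(0,1)$.

Condition (C3) holds if $\Sigma$ has bounded condition number. We shall use Lemma A.7 of that paper: under (C3), for $0<\varepsilon\le2$,

$$\Pr\{|L(M)/R(M)-1|>\varepsilon\}\le4\exp\{-\varepsilon^2R(M)/(32C_A^2)\}. \tag{3}$$

In particular, (C3) and (C4) imply $\max_{\mathcal M}|L(M)/R(M)-1|\to0$ in probability.

## 3 Efficiency of corrected fits

Our main results need only the following condition on the dimensions.

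**(A)** $\nu\ge c_0n$ and $n\ge n_0$, where $c_0\in(0,1)$ is fixed and $n_0$ is a sufficiently large constant depending only on $c_0$.

The letters $c,C$ denote positive constants that depend only on $c_0$ and may change from line to line. The tuning constants $\tau$, $\eta\le1/8$ and $\beta$ also depend only on $c_0$. They are specified in Section A.2.

Choose non-stochastic code lengths $\ell_M$ with $\sum_{\mathcal M}e^{-\ell_M}\le1$, for example $\ell_M=\log\#\mathcal M$. For a probability vector $\theta$ on $\mathcal M$, put

$$\hat\Gamma_\theta=\sum_M\theta_M\hat\Gamma(M),\qquad V(\theta)=\sum_M\theta_M\|\hat\Gamma(M)-\hat\Gamma_\theta\|_Q^2 .$$

Let $\hat\theta$ minimize the convex function

$$\Phi(\theta)=\sum_M\theta_M\{MC_p(M)+\beta\ell_M\}-\eta V(\theta),$$

and define $\tilde\Gamma=(\hat\Gamma_{\hat\theta})^+$.

**Theorem 3.1.** *Suppose that (A) holds. For every $X$, $\mathcal M$, $\Gamma$, $\Sigma$ and $t\ge0$, with probability at least $1-2e^{-t}-Ce^{-cn}$,*

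$$L(\tilde\Gamma)\le\min_{M\in\mathcal M}\{L(M)+2\beta\ell_M\}+\beta(1+\Xi+t).$$

*Moreover,*

$$\mathbb EL(\tilde\Gamma)\le\min_{M\in\mathcal M}\{R(M)+2\beta\ell_M\}+C(1+\Xi).$$

None of (C2)–(C6) is assumed. In particular, $\Sigma$ may be arbitrarily ill-conditioned.

The order $\log\#\mathcal M$ cannot be improved in general, even when $\Sigma=I_p$ is known. Take $X^\top X=I_k$ with $k\ge2$, and let each response use exactly one variable, so that $\#\mathcal M=k^p$. Give response $j$ the mean $\sqrt{\log k}\,x_{i_j}$, with the indices $i_j$ independent and uniform. Then $R^*=p$. The mutual information between $i_j$ and $Y$ is at most $(\log k)/2$, so by Fano's inequality any guess of $i_j$ errs with probability at least $1/2-\log2/\log k$. An estimate whose nearest possible mean is a wrong one has squared error at least $(\log k)/2$. Hence every estimator has risk at least $R^*+\frac14\log\#\mathcal M-2p$ at some such $\Gamma$.

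The minimization of $\Phi$ involves $\#\mathcal M$ variables. This can be avoided for a product set $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_p$. Take $\ell_M=\sum_j\ell_j(M_j)$, where $\sum_{m\in\mathcal M_j}e^{-\ell_j(m)}\le1$. For probability vectors $w_j$ on $\mathcal M_j$, let $\theta_w$ be their product. The $j$th column of $\hat\Gamma_{\theta_w}$ is $\hat\gamma_j=\sum_mw_{jm}P_my_j$, and by independence of the factors,

$$V(\theta_w)=\sum_jQ_{jj}\Big\{\sum_mw_{jm}\|P_my_j\|^2-\|\hat\gamma_j\|^2\Big\}.$$

Let $s$ be the smallest integer with $2\operatorname{diag}(Q)\preceq sQ$, and let $\hat w$ minimize

$$\Psi(w)=\|Y-\hat\Gamma_{\theta_w}\|_Q^2+\frac{V(\theta_w)}s+\sum_{j,m}w_{jm}\{2\operatorname{tr}P_m+\beta s\,\ell_j(m)\}.$$

The quadratic part of $\Psi$ is $\|\hat\Gamma_{\theta_w}\|^2_{Q-\operatorname{diag}(Q)/s}$. Thus this is a convex quadratic program in $\sum_j\#\mathcal M_j$ variables. Define $\check\Gamma=(\hat\Gamma_{\theta_{\hat w}})^+$.

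**Theorem 3.2.** *Suppose that (A) holds and $\mathcal M$ is a product set. Put $\kappa=(1+\omega_1/n)\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Then*

$$\mathbb EL(\check\Gamma)\le\min_{M\in\mathcal M}\{R(M)+C\kappa(1+\ell_M)\}+C\,\Xi .$$

The leading example is the *separately nested set*, in which every $\mathcal M_j$ equals $\{\{1\},\{1,2\},\dots,M_F\}$. It contains $k^p$ models, while the program has $kp$ variables. Take $\ell_j(\{1,\dots,i\})=\log\{i(i+1)\}$. By Jensen's inequality,

$$\ell_M\le2p\log\{1+\mathrm{df}(M)/p\}\le2p\log\{1+R(M)/p\}.$$

The two theorems and (1) therefore give the following.

**Corollary 3.3.** *Suppose that (A) holds and $\mathcal M$ is the separately nested set, with the code lengths above. With $\bar R=R^*/p$,*

$$\frac{\mathbb EL(\tilde\Gamma)}{R^*}\le1+C\frac{\log(1+\bar R)}{\bar R}+C\frac{\omega_1}n .$$

*The same holds for $\check\Gamma$ with the middle term multiplied by $\kappa$. Hence, if (C2) holds and $\bar R\to\infty$, then $\tilde\Gamma$ has AME, and so does $\check\Gamma$ when $\kappa$ is bounded.*

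The requirement $\bar R\to\infty$ says that the oracle risk per response diverges, as in the classical univariate theory.

Finally, under (C1)–(C4) the correction alone suffices, without averaging or an additional penalty.

**Theorem 3.4.** *Suppose that (C1)–(C4) hold, and let $\tau$ correspond to any $c_0\in(0,1-c_k-c_p)$. Then $\hat\Gamma(\hat M)^+$ has ALE and AME.*

The reason why the correction works is as follows. The error of $MC_p$ caused by using $Q$ is a linear function of the Gram matrix of the residuals. For residual singular values of order at most $\sqrt n$, this error fluctuates no more than the error of $C_p$ with known covariance. Larger singular values can be undercounted by a constant fraction, and a search over exponentially many models exploits this. The correction removes almost all of their contribution to the loss, which is more than the undercounted amount.

## 4 Asymptotic inefficiency of selection and averaging

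We now show that a step such as (2) is needed. Throughout this section, (C1) holds, $k\ge2$ and $X^\top X=I_k$. For nested models the last assumption is no restriction, since Gram–Schmidt orthonormalization does not change their fits.

Let $d<p$ satisfy $d/n\to h>0$. Let $\mathcal C$ be the set of the $2^d$ models with $M_j\in\{\{1\},M_F\}$ for $j\le d$ and $M_j=\{1\}$ for $j>d$. We say that an estimator $F$ *loses a factor* $1+\gamma$ if there is a sequence $(\Gamma,\Sigma)$ such that

- $P\Gamma=\Gamma$, and the eigenvalues of $\Sigma$ lie in $[1/9,9]$;
- $\log\#\mathcal M=o(R^*)$ and $\max_{\mathcal M}R(M)=O(R^*)$;
- $\Pr\{L(F)\ge(1+\gamma)L^*\}\to1$ and $\liminf\mathbb EL(F)/R^*\ge1+\gamma$.

The first two items imply (C2), (C3), (C4) and (C6). Along such a sequence, Theorem 3.4 applies, and $C_p$ with known $\Sigma$ is efficient by Proposition 3.1 of Bellec (2018).

**Theorem 4.1.** *Suppose that $k\to\infty$, $\mathcal C\subset\mathcal M$ and $\log\#\mathcal M=o(nk)$. Put $\lambda_h=(1-e^{-h})^{1/2}$. For every selection rule $\check M$ with values in $\mathcal M$ and every $0<\gamma<\lambda_h/(4+3\lambda_h)$, the estimator $\hat\Gamma(\check M)$ loses a factor $1+\gamma$.*

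The theorem applies to the separately nested set with $h=c_p>0$. For $c_p=1/2$, every rule loses more than ten percent.

*Proof.* Choose $\lambda\in(0,\lambda_h)$ with $\lambda/(4+3\lambda)>\gamma$, and put $\rho=\lambda/(1+\lambda)<1/2$. Let the first $d$ columns of $\Gamma$ equal $x_1+\dots+x_k$, and let the others vanish. Let $v\in\mathbb R^p$ have entries $\pm d^{-1/2}$ in its first $d$ coordinates and zeros elsewhere. Take $\Sigma=I_p+\lambda vv^\top$, so that $\Sigma^{-1}=I_p-\rho vv^\top$.

For a model $M$ and $i\le k$, let $z_i\in\{0,1\}^p$ be the indicator of $\{j\le d:i\notin M_j\}$. Let $J_i$ be the diagonal indicator matrix of $\{j:i\in M_j\}$, and put $u_i=v^\top J_iv\in[0,1]$. Since $\lambda-\rho=\lambda\rho$,

$$\begin{aligned}R(M)&=\sum_{i=1}^k\{z_i^\top\Sigma^{-1}z_i+\operatorname{tr}(\Sigma^{-1}J_i\Sigma J_i)\}\\&=kd+\sum_{j>d}\#M_j-\rho\sum_{i=1}^k(v^\top z_i)^2+\lambda\rho\sum_{i=1}^ku_i(1-u_i).\end{aligned} \tag{4}$$

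Thus $kd/2\le R(M)\le k(p+1)$, and the first two items hold.

Consider the model in $\mathcal C$ that, among $j\le d$, uses $\{1\}$ exactly where $v_j$ has the more frequent sign (either sign in case of a tie). It has $(v^\top z_i)^2\ge d/4$ for $i\ge2$. Hence

$$R^*\le kd\{1-\rho/4+o(1)\}. \tag{5}$$

We next show that no rule can find these signs, by the second moment method for spiked covariances (see Banks et al. 2018, Perry et al. 2018). Put $\check K=(kd)^{-1}\sum_iz_iz_i^\top$, evaluated at $\check M$, so that $\|\check K\|\le1$. Let $f_v$ be the likelihood ratio with respect to $\Sigma=I_p$, and let $\mathbb E_0$ denote expectation under $\Sigma=I_p$. Let $v,v'$ have independent uniform signs, and put $r=v^\top v'$. A Gaussian integral gives $\mathbb E_0(f_vf_{v'})=(1-\lambda^2r^2)^{-n/2}$. Writing $\operatorname{Av}$ for the average over signs, the Cauchy–Schwarz inequality yields

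$$\operatorname{Av}\mathbb E_v(v^\top\check Kv)=\mathbb E_0\langle\check K,\operatorname{Av}(f_v\,vv^\top)\rangle\le\big[\operatorname{Av}\{r^2(1-\lambda^2r^2)^{-n/2}\}\big]^{1/2}.$$

By convexity, $-\log(1-\lambda^2r^2)\le-r^2\log(1-\lambda^2)$. As $\lambda<\lambda_h$, there is $\mu<1$ such that $(1-\lambda^2r^2)^{-n/2}\le e^{\mu dr^2/2}$ for large $n$. The variable $\sqrt d\,r$ is sub-Gaussian with parameter one, so $\operatorname{Av}e^{\mu'dr^2/2}\le(1-\mu')^{-1/2}$ for $\mu<\mu'<1$. The right-hand side of the last display is therefore $O(d^{-1/2})$.

Consequently, $v^\top\check Kv\to0$ in probability for some non-random sequence $v$. For this sequence, (4) gives $R(\check M)\ge kd\{1-o_p(1)\}$. By (3), losses and risks agree uniformly up to a factor $1+o_p(1)$. Since $(1-\rho/4)^{-1}=1+\lambda/(4+3\lambda)$, the probability statement follows from (5). The statement on expectations follows because $L\ge0$. □

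An *averaging rule* is an estimator whose $j$th column is $\sum_{M\in\mathcal M}w_{jM}P_{M_j}y_j$. The weights may be arbitrary real functions of the data and may differ between responses.

**Theorem 4.2.** *For $\mathcal M=\mathcal C$, every averaging rule loses a factor $1+h/7$.*

*Proof.* Let $e_1,\dots,e_p$ be independent $N_n(0,I_n)$ vectors. Let the columns of $Y-\Gamma$ be $e_j+\alpha_je_p$, where $\alpha_j\in\{0,2n^{-1/2}\}$ for $j\le d$ and $\alpha_j=0$ for $j>d$. Since $\|\alpha\|\le2$, the eigenvalues of $\Sigma$ lie in $[1/9,9]$. If $\Gamma-F$ has columns $\delta_j$, then

$$L(F)=\|\delta_p\|^2+\sum_{j<p}\|\delta_j-\alpha_j\delta_p\|^2 .$$

Let the last column of $\Gamma$ be $n^2x_2$, let each of the first $d$ columns be $2n^{3/2}x_2$, and let the others vanish. The squared bias of every model in $\mathcal C$ lies in $[n^4,5n^4]$. It equals $n^4$ for the model that, among $j\le d$, uses $\{1\}$ exactly when $\alpha_j\ne0$. All variances are $O(kp)=O(n^2)$. So $R^*=n^4\{1+o(1)\}$, and the first two items hold.

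The last column of an averaging rule is a multiple of $x_1$, so $x_2^\top\delta_p=n^2$. Since $\Gamma$ does not depend on $\alpha$, the quantities $\hat\alpha_j=x_2^\top\delta_j/n^2$ are statistics, and

$$L(F)\ge n^4\Big\{1+\sum_{j\le d}(\hat\alpha_j-\alpha_j)^2\Big\}.$$

Give the $\alpha_j$, $j\le d$, independent uniform priors. They are then also independent given $Y$. Let $\psi_j$ be the smaller of the two posterior probabilities of $\alpha_j$. The posterior probability of $(\hat\alpha_j-\alpha_j)^2\ge1/n$ is at least $\psi_j$. Given $e_p$, the $\psi_j$ are independent, with mean equal to the Bayes error $\Pr\{N(0,1)>\|e_p\|/\sqrt n\mid e_p\}$. This converges in probability to $\Pr\{N(0,1)>1\}>0.158$.

Two applications of Chebyshev's inequality show that $\sum_{j\le d}(\hat\alpha_j-\alpha_j)^2\ge0.15h$ with probability tending to one under the prior. The same then holds for some non-random sequence $\alpha$. Since $0.15>1/7$, the result follows from (3). □

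For small $h$, the excess in Theorem 4.1 is of order $\sqrt h$. This order is sharp for $\mathcal M=\mathcal C$, as the following result shows. It holds for any design $X$.

**Proposition 4.3.** *Suppose that (C1)–(C4) hold. There are $h_0,C>0$, depending only on $c_k+c_p$, such that if $0<h\le h_0$ and $\limsup n^{-1}\log\#\mathcal M\le h$, then $\Pr\{L(\hat M)\le(1+C\sqrt h)L^*\}\to1$.*

## 5 Conclusions

With proportionally many responses, condition (C5) marks a real limit of model selection. Beyond it, there are candidate sets on which no criterion and no choice of averaging weights is efficient at all well-conditioned parameter sequences. It does not limit prediction. Under (A) and a correct full model, a corrected average attains the known-covariance order of the remainder for every covariance matrix.

Several restrictions remain. The proofs use normality and require $(k+p)/n$ to be bounded away from one. The tuning constants obtained from the proofs are conservative, and we have not studied their numerical calibration. We do not claim that the term $\Xi$ is optimal. We also do not know whether the factor $\kappa$ in Theorem 3.2 can be removed by a procedure of polynomial cost.

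## A Supplementary materials

Section A.1 gives two probabilistic lemmas. Section A.2 proves the basic inequality for the correction. Sections A.3 and A.4 derive the remaining results. Condition (A) is in force throughout.

### A.1 Preliminaries

We use two standard facts (Wainwright 2019, Theorem 2.26 and Example 6.2). A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. A standard Gaussian matrix with at most $n$ rows and columns has operator norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$.

The first lemma assumes nothing about the singular values of $B$. This is what allows us to dispense with (C3).

**Lemma A.1.** *Let $e$ be a standard Gaussian vector and $f=Be+v$, where $B$ and $v$ are non-random and all eigenvalues $\lambda_i$ of $B$ lie in $[-1,1]$. For $0<\delta\le1$ and $t\ge0$,*

$$\Pr\{2\langle e,f\rangle-2\operatorname{tr}B>\delta\|f\|^2+20t/\delta\}\le e^{-t}.$$

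*Proof.* Put $u=\delta/5$. The affine change of variables $e\mapsto e-uf$ gives

$$\mathbb E\exp\{u\langle e,f\rangle-u^2\|f\|^2/2\}=\det(I-uB)^{-1}\le\exp\Big(u\operatorname{tr}B+u^2\sum_i\lambda_i^2\Big),$$

because $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Also,

$$\mathbb E\exp(-2u^2\|f\|^2)\le\det(I+4u^2B^\top B)^{-1/2}\le\prod_i(1+4u^2\lambda_i^2)^{-1/2}\le\exp\Big(-u^2\sum_i\lambda_i^2\Big).$$

The first inequality is a Gaussian integral, with equality at $v=0$. The second is Weyl's majorant theorem (Horn and Johnson 1994, Theorem 3.3.13): if $\phi(e^y)$ is convex and increasing in $y$, then $\sum\phi(|\lambda_i|)\le\sum\phi(\sigma_i)$, where the $\sigma_i$ are the singular values. The third uses $\log(1+y)\ge y/2$ on $[0,1]$.

By the Cauchy–Schwarz inequality, the two displays imply

$$\mathbb E\exp\big[(u/4)\{2\langle e,f\rangle-2\operatorname{tr}B-5u\|f\|^2\}\big]\le1 .$$

Markov's inequality completes the proof. □

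Let $(G,H)$ be an orthogonal matrix with $GG^\top=P$. Choose $T_0$ such that $T_0^\top\Sigma T_0=I_p$ and $T_0^\top\Gamma^\top(I_n-P)\Gamma T_0=\Omega=\operatorname{diag}(\omega_i)$. Then $W=H^\top YT_0$ equals $W_0+E_0$, where $W_0$ is non-random, $W_0^\top W_0=\Omega$, and $E_0$ is standard Gaussian. Define

$$\Lambda=\{\nu\,\mathbb E(W^\top W)^{-1}\}^{1/2},\qquad U=\nu\Lambda^{-1}(W^\top W)^{-1}\Lambda^{-1},\qquad T=T_0\Lambda .$$

Then $U$ is independent of $PY$, and

$$\mathbb EU=I_p,\qquad Q=TUT^\top,\qquad\Sigma^{-1}=T\Lambda^{-2}T^\top. \tag{6}$$

**Lemma A.2.**

*(a) $\Lambda^{-2}=\operatorname{diag}(1+g_i)$, with $0\le g_i\le\omega_i/\nu$.*

*(b) $\mathbb E\|U\|_{\rm op}^2+\mathbb E\|U^{-1}\|_{\rm op}^2\le C$. There are constants $0<a<1<b$, depending only on $c_0$, such that the event $\mathcal G=\{aI_p\preceq U\preceq bI_p\}$ has probability at least $1-2e^{-cn}$.*

*(c) For every non-random symmetric $K$ and $t\ge0$,*

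$$\Pr\Big[\mathcal G\cap\big\{|\operatorname{tr}((U-I_p)K)|>C\|K\|\sqrt{(1+t)/n}\big\}\Big]\le e^{-t}.$$

*Proof.* (a) For a unit vector $u$, the reciprocal of $u^\top(W^\top W)^{-1}u$ is the squared distance from $Wu$ to the subspace $\{Wv:v\perp u\}$. This subspace has dimension $p-1$ and is independent of $Wu$. Given the subspace, the squared distance is noncentral chi-square with $\nu+2$ degrees of freedom and noncentrality at most $u^\top\Omega u$. Put $r=\lceil\nu/4\rceil$. The Poisson mixture representation and Jensen's inequality give

$$\frac1{\nu+u^\top\Omega u}\le\mathbb E\,u^\top(W^\top W)^{-1}u\le\frac1\nu,\qquad\mathbb E\{u^\top(W^\top W)^{-1}u\}^r\le\prod_{i=0}^{r-1}\frac1{\nu-2i}\le\Big(\frac2\nu\Big)^r. \tag{7}$$

The law of $W^\top W$ depends on $W_0$ only through $\Omega$. It is therefore invariant under conjugation by diagonal sign matrices. So $\Lambda$ is diagonal, and (a) follows from (7).

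(b) We average over a random direction, as in Sankar, Spielman and Teng (2006). For $u$ uniform on the unit sphere and a fixed unit vector $v$,

$$\mathbb E(u^\top v)^{2r}=\prod_{i=0}^{r-1}\frac{1+2i}{p+2i}\ge\frac{r!}{n^r}\ge\Big(\frac r{en}\Big)^r .$$

Take $v$ to be a leading eigenvector of $(W^\top W)^{-1}$. By (7), the variable $\zeta_1=n\|(W^\top W)^{-1}\|_{\rm op}$ satisfies $\mathbb E\zeta_1^r\le(8e/c_0^2)^r$. Put $\zeta_2=1+\|E_0\|_{\rm op}^2/n$. Both variables have bounded fourth moments, and

$$\Pr(\zeta_1>8e^2/c_0^2)\le e^{-r},\qquad\Pr(\zeta_2>10)\le e^{-n/2}.$$

For a unit vector $u$, we have $\|Wu\|^2\le2\zeta_2(n+u^\top\Omega u)$ and

$$n+u^\top\Omega u\le2n\zeta_2+2\|Wu\|^2\le2(1+\zeta_1\zeta_2)\|Wu\|^2 .$$

Hence

$$(2\zeta_2)^{-1}(nI_p+\Omega)^{-1}\preceq(W^\top W)^{-1}\preceq2(1+\zeta_1\zeta_2)(nI_p+\Omega)^{-1}.$$

Taking expectations in the upper bound and using (a), we obtain $\nu(nI_p+\Omega)^{-1}\preceq\Lambda^2\preceq C\nu(nI_p+\Omega)^{-1}$. Therefore $(C\zeta_2)^{-1}I_p\preceq U\preceq2(1+\zeta_1\zeta_2)I_p$, which proves (b).

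(c) Assume $\|K\|=1$. With $\bar W=W\Lambda$ we have $U=\nu(\bar W^\top\bar W)^{-1}$, and $\|\bar W\|_{\rm op}\le\sqrt{\nu/a}$ on $\mathcal G$. For two outcomes in $\mathcal G$,

$$\|U_1-U_2\|=\nu^{-1}\|U_1(\bar W_2^\top\bar W_2-\bar W_1^\top\bar W_1)U_2\|\le2b^2(a\nu)^{-1/2}\|\bar W_1-\bar W_2\| .$$

Since $\|\Lambda\|_{\rm op}\le1$, the function $f=\operatorname{tr}(UK)$ of $E_0$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$. It is bounded there by $b\sqrt p$. Extend it to a function $\tilde f$ on the whole space with the same Lipschitz constant and the same bound. By (b),

$$|\mathbb E\tilde f-\operatorname{tr}K|=|\mathbb E(\tilde f-f)|\le C\sqrt p\,\Pr(\mathcal G^c)^{1/2}\le Cn^{-1/2}.$$

Gaussian concentration for $\tilde f$ now gives (c). □

Since $g^2/(1+g)$ is increasing in $g\ge0$, part (a) implies

$$n\sum_i\min(g_i,g_i^2)\le2n\sum_i\frac{g_i^2}{1+g_i}\le C\,\Xi . \tag{8}$$

Also, by (6), on $\mathcal G$,

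$$a(1+\omega_1/\nu)^{-1}\Sigma^{-1}\preceq Q\preceq b\,\Sigma^{-1}. \tag{9}$$

### A.2 The basic inequality

We fix

$$\tau=576b/a^2,\qquad\eta=a/(8b),\qquad\beta=C_1/\eta,$$

where $C_1$ is the constant in the next lemma.

For the proof of Theorem 3.2, we allow slightly more general candidates. In this subsection $\mathcal M$ is a countable index set, and each $P_{M_j}$ is any non-random symmetric matrix with $O\preceq P_{M_j}\preceq P$. The definitions of $\hat\Gamma(M)$, $\mathrm{df}(M)$ and $MC_p(M)$ are unchanged. The code lengths are non-random and satisfy $\sum e^{-\ell_M}\le1$, but they may depend on $(\Gamma,\Sigma)$.

**Lemma A.3.** *Let $0<\varepsilon\le1$, and let $M_0\in\mathcal M$ be a measurable function of $PY$. There are an event $\mathcal A\subset\mathcal G$ with $\Pr(\mathcal A^c)\le Ce^{-c\varepsilon^2n}$ and a random variable $\xi\ge0$ with $\Pr(\xi>t)\le2e^{-t}$ such that, on $\mathcal A$, every finitely supported probability vector $\theta$ satisfies*

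$$\begin{aligned}L(\hat\Gamma_\theta^+)\le{}&L(M_0)+\sum_M\theta_M\{MC_p(M)-MC_p(M_0)\}-\eta\{V(\theta)+\|\hat\Gamma_\theta^+-\hat\Gamma_\theta\|_Q^2\}\\&+\varepsilon\|\hat\Gamma_\theta-\hat\Gamma(M_0)\|_Q^2+\frac{C_1}\varepsilon\Big(\sum_M\theta_M\ell_M+\ell_{M_0}+1+\Xi+\xi\Big).\end{aligned} \tag{10}$$

*Here $C_1$ depends only on $c_0$. Moreover, every random $F$ with $PF=F$ satisfies*

$$\mathbb E\big[\{L(F^+)-L(M_0)\}_+1_{\mathcal A^c}\big]\le Ce^{-c\varepsilon^2n}(n^2+\Xi). \tag{11}$$

*Proof.* Put $\delta=a\varepsilon/64$.

**Step 1: coordinates.** Apply the map $A\mapsto G^\top AT$. Let $Z,\Theta,F_M,F_\theta,F_\theta^+$ be the images of $Y,\Gamma,\hat\Gamma(M),\hat\Gamma_\theta,\hat\Gamma_\theta^+$. The rows of $E=Z-\Theta$ are independent $N_p(0,\Lambda^2)$ vectors. Put $N_M=Z-F_M$ and $N_\theta=Z-F_\theta$, and abbreviate the index $M_0$ to $0$. By (6),

$$L(M)=\sum_i\omega_i+\|(F_M-\Theta)\Lambda^{-1}\|^2, \tag{12}$$

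and likewise for $\hat\Gamma_\theta^+$. Expanding $F_M-\Theta=E-N_M$ gives

$$\begin{aligned}\|F_M-\Theta\|^2-\|F_0-\Theta\|^2={}&MC_p(M)-MC_p(M_0)\\&+2\langle E,F_M-F_0\rangle-2\{\mathrm{df}(M)-\mathrm{df}(M_0)\}\\&+\operatorname{tr}\{(I_p-U)(N_M^\top N_M-N_0^\top N_0)\}.\end{aligned} \tag{13}$$

**Step 2: the second line of (13).** For fixed $M,M'$, the linear map $Z\mapsto F_M-F_{M'}$ is similar to the block diagonal matrix with blocks $G^\top(P_{M_j}-P_{M'_j})G$. Its eigenvalues therefore lie in $[-1,1]$, and its trace is $\mathrm{df}(M)-\mathrm{df}(M')$. So Lemma A.1 applies under the law $\Pr_0$ for which $E$ is standard Gaussian.

Put $q_i=1/(1+g_i)$. The density of the true law of $E$ with respect to $\Pr_0$ has second moment $\prod_i\{q_i(2-q_i)\}^{-k/2}$. Since

$$-\log\{q_i(2-q_i)\}\le(1-q_i)^2/q_i=g_i^2/(1+g_i),$$

this moment is at most $e^{C\Xi}$ by (8). Thus $\Pr(\mathcal B)^2\le e^{C\Xi}\Pr_0(\mathcal B)$ for every event $\mathcal B$ determined by $E$. Lemma A.1 and a union bound now show that, with probability at least $1-e^{-t}$, for all $M,M'$,

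$$2\langle E,F_M-F_{M'}\rangle-2\{\mathrm{df}(M)-\mathrm{df}(M')\}\le\delta\|F_M-F_{M'}\|^2+\frac C\delta(\ell_M+\ell_{M'}+\Xi+t). \tag{14}$$

This argument is valid for any $\delta\in(0,1]$.

**Step 3: the third line of (13).** Put $r_0^2=\tau n/a$ and $r_1^2=(1+2/a)r_0^2$. For a matrix $N$ with singular values $\sigma_i$, let $\bar N$ be obtained by replacing each $\sigma_i$ with $\min(\sigma_i,r_1)$. Define

$$K(N)=N^\top N-\bar N^\top\bar N\succeq O,\qquad\varphi(N)=\sum_i(\sigma_i-r_0)_+^2 .$$

The map $N\mapsto\bar N$ is the Euclidean projection onto the operator norm ball of radius $r_1$, so it is $1$-Lipschitz. Similarly, $\varphi(N)$ is the squared distance from $N$ to the ball of radius $r_0$. From $\sigma^2\le(1+a/2)(\sigma-r_0)_+^2+r_1^2$, we get

$$\operatorname{tr}K(N)\le(1+a/2)\varphi(N). \tag{15}$$

Condition on $Z$. This fixes $M_0$ and all $N_M$, and it does not change the law of $U$. We have

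$$\|\bar N_M^\top\bar N_M-\bar N_0^\top\bar N_0\|\le2r_1\|F_M-F_0\|\le C\sqrt n\,\|F_M-F_0\| .$$

Apply Lemma A.2(c) with $\ell_M+t$ in place of $t$. On $\mathcal G$, outside an event of probability at most $e^{-t}$, for all $M$,

$$\operatorname{tr}\{(I_p-U)(\bar N_M^\top\bar N_M-\bar N_0^\top\bar N_0)\}\le\delta\|F_M-F_0\|^2+\frac C\delta(1+\ell_M+t). \tag{16}$$

Let $\mathcal A$ be the event that $\mathcal G$ holds, $\|E\|_{\rm op}\le3\sqrt n$, and $\operatorname{tr}\{(U-I_p)K(N_0)\}\le\delta\operatorname{tr}K(N_0)$. Since $\|K(N_0)\|\le\operatorname{tr}K(N_0)$, Lemma A.2 and the Gaussian norm bound give $\Pr(\mathcal A^c)\le Ce^{-c\varepsilon^2n}$. On $\mathcal A$, let $\xi$ be the smallest $t\ge0$ for which (14) and (16) hold for all indices. Put $\xi=0$ off $\mathcal A$. Then $\Pr(\xi>t)\le2e^{-t}$.

We now work on $\mathcal A$ until Step 6. By (15),

$$\operatorname{tr}\{(I_p-U)K(N_M)\}\le(1-a)(1+a/2)\varphi(N_M)\le(1-a/2)\varphi(N_M).$$

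Substituting these bounds into (13), we obtain for all $M$

$$\|F_M-\Theta\|^2-\|F_0-\Theta\|^2\le B_M+2\delta\|F_M-F_0\|^2+(1-a/2)\varphi(N_M)+2\delta\varphi(N_0), \tag{17}$$

where $B_M=MC_p(M)-MC_p(M_0)+C\delta^{-1}(\ell_M+\ell_{M_0}+1+\Xi+\xi)$.

**Step 4: averaging and correction.** In the present coordinates, $F_\theta^+=F_\theta+\Pi N_\theta$, where $\Pi$ is the spectral projection of $N_\theta UN_\theta^\top$ for eigenvalues above $\tau n$. Put

$$m=\|\Pi N_\theta\|^2,\quad v=\sum_M\theta_M\|F_M-F_\theta\|^2,\quad\Delta=\|F_\theta-F_0\|^2,\quad B_\theta=\sum_M\theta_MB_M .$$

Since $U\succeq aI_p$, we have $\|(I-\Pi)N_\theta\|_{\rm op}\le r_0$. Thus $\varphi(N)\le\|N-(I-\Pi)N_\theta\|^2$ for every $N$. It follows that

$$\sum_M\theta_M\varphi(N_M)\le m+v,\qquad\varphi(N_0)\le2(m+\Delta).$$

Averaging (17) over $\theta$ gives

$$\|F_\theta-\Theta\|^2+v-\|F_0-\Theta\|^2\le B_\theta+(1-a/2)(m+v)+6\delta(m+v+\Delta). \tag{18}$$

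Since $U\preceq bI_p$, every nonzero singular value of $\Pi N_\theta$ is at least $\sqrt{\tau n/b}$. Their sum is therefore at most $m\sqrt{b/(\tau n)}$. Hence $2\langle E,\Pi N_\theta\rangle\le6m\sqrt{b/\tau}=am/4$, and

$$\|F_\theta^+-\Theta\|^2=\|F_\theta-\Theta\|^2-m+2\langle E,\Pi N_\theta\rangle\le\|F_\theta-\Theta\|^2-(1-a/4)m .$$

Together with (18), this yields

$$\|F_\theta^+-\Theta\|^2-\|F_0-\Theta\|^2\le B_\theta-\frac a4(m+v)+6\delta(m+v+\Delta). \tag{19}$$

**Step 5: return to the true loss.** Let $u_i$ and $u_i^0$ be the columns of $F_\theta^+-\Theta$ and $F_0-\Theta$. By (12), $L(\hat\Gamma_\theta^+)-L(M_0)$ equals the left-hand side of (19) plus $\sum_ig_i(\|u_i\|^2-\|u_i^0\|^2)$.

Because $F_\theta^+-\Theta=E-(I-\Pi)N_\theta$, we have $\|u_i\|^2\le(3\sqrt n+r_0)^2\le Cn$. If $g_i>1$, the $i$th term is at most $Cng_i$. If $g_i\le1$, it is at most

$$2g_i\|u_i\|\,\|u_i-u_i^0\|\le\delta\|u_i-u_i^0\|^2+Cng_i^2/\delta .$$

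By (8), the sum is at most $2\delta(m+\Delta)+C\Xi/\delta$. Since $8\delta=a\varepsilon/8\le a/8$,

$$L(\hat\Gamma_\theta^+)-L(M_0)\le B_\theta-\frac a8(m+v)+\frac{a\varepsilon}8\Delta+\frac{C\,\Xi}\delta .$$

On $\mathcal G$, we have $V(\theta)+\|\hat\Gamma_\theta^+-\hat\Gamma_\theta\|_Q^2\le b(m+v)$ and $a\Delta\le\|\hat\Gamma_\theta-\hat\Gamma(M_0)\|_Q^2$. This proves (10).

**Step 6: the exceptional event.** For any $F$ with $PF=F$ and any outcome, definition (2) gives

$$\|G^\top(F^+-\Gamma)T\|_{\rm op}^2\le2\|E\|_{\rm op}^2+2\tau n\|U^{-1}\|_{\rm op}.$$

By Lemma A.2(b), the right-hand side has $L^2$ norm at most $Cn$. By (12), $L(F^+)-L(M_0)$ is at most this quantity times $\sum_i(1+g_i)$. By (8), that sum is at most $2p+C\Xi/n$. The Cauchy–Schwarz inequality proves (11). □

### A.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $M_0$ minimize $L(M)+2\beta\ell_M$. It is a function of $PY$. The criterion $\Phi(\theta)$ is a linear function of $\theta$ plus $\eta\|\hat\Gamma_\theta\|_Q^2$. First-order optimality on the simplex, compared with the vertex $M_0$, therefore gives

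$$\Phi(\hat\theta)+\eta\|\hat\Gamma_{\hat\theta}-\hat\Gamma(M_0)\|_Q^2\le MC_p(M_0)+\beta\ell_{M_0}.$$

Insert this into (10) with $\varepsilon=\eta$. On $\mathcal A$,

$$L(\tilde\Gamma)\le L(M_0)+2\beta\ell_{M_0}+\beta(1+\Xi+\xi).$$

This is the first assertion. The second follows from $\mathbb E\xi\le2$ and (11), because the expectation of a minimum is at most the minimum of the expectations. □

*Proof of Theorem 3.2.* We use Maurey's sampling argument (Pisier 1981). Enlarge the candidate set to all finite sequences $(M^1,\dots,M^r)$ of models in $\mathcal M$, $r\ge1$. Give such a sequence the matrices $r^{-1}\sum_iP_{M_j^i}$ and the code length $r\log2+\sum_i\ell_{M^i}$. This family is non-random and satisfies the assumptions of Lemma A.3.

Since $\operatorname{diag}(Q)\preceq\{\lambda_{\max}(Q)/\lambda_{\min}(Q)\}Q$, inequality (9) shows that $\beta(s+1)\le C_2\kappa$ on $\mathcal G$, where $C_2$ depends only on $c_0$. Let $M_0\in\mathcal M$ minimize $L(M)+C_2\kappa\ell_M$, and regard it as a sequence of length one.

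Let $\theta$ be the law of $s$ independent draws from $\theta_{\hat w}$. Then $\hat\Gamma_\theta=\hat\Gamma_{\theta_{\hat w}}$. Averaging $s$ independent draws divides the variance by $s$. Hence the $\theta$-mean of $MC_p+\beta\ell$ over the enlarged family is $\Psi(\hat w)+\beta s\log2$.

Since $Q-\operatorname{diag}(Q)/s\succeq Q/2$, first-order optimality gives

$$\Psi(\hat w)+\tfrac12\|\hat\Gamma_\theta-\hat\Gamma(M_0)\|_Q^2\le MC_p(M_0)+\beta s\,\ell_{M_0}.$$

Apply (10) with $\varepsilon=\eta\le1/2$. It holds for all $\theta$ simultaneously, so the randomness of $s$ causes no difficulty. On $\mathcal A$,

$$L(\check\Gamma)\le L(M_0)+\beta(s+1)(\ell_{M_0}+\log2)+\beta(1+\Xi+\xi).$$

Use $\beta(s+1)\le C_2\kappa$, take expectations, and add (11). □

### A.4 Proofs of Theorem 3.4 and Proposition 4.3

Under (C1), condition (A) holds for large $n$. Condition (C4) implies $R^*\to\infty$, and (C2) and (1) imply $\Xi=o(R^*)$. In both proofs, $M_0$ is the minimizer of $L(M)$.

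*Proof of Theorem 3.4.* Fix a small $\varepsilon>0$ and put $\ell_M=\varepsilon^2R(M)$. By (C4), $\sum e^{-\ell_M}\le1$ for large $n$. Let $\zeta=\max_M\{R(M)-2L(M)\}_+$. By (3) and (C4),

$$\mathbb E\zeta\le4\sum_MR(M)\exp\{-R(M)/(128C_A^2)\}\to0 .$$

Write $L^+=L(\hat\Gamma(\hat M)^+)$ and $m=\|\hat\Gamma(\hat M)^+-\hat\Gamma(\hat M)\|_Q^2$. By (9) and (C2), on $\mathcal G$ and for large $n$,

$$L(\hat M)\le2L^++4m/a,\qquad\|\hat\Gamma(\hat M)-\hat\Gamma(M_0)\|_Q^2\le4bL(\hat M).$$

Also $\ell_{\hat M}+\ell_{M_0}\le\varepsilon^2\{4L(\hat M)+2\zeta\}$. Apply (10) to the point mass at $\hat M$. Since $MC_p(\hat M)\le MC_p(M_0)$, on $\mathcal A$,

$$L^++\eta m\le L^*+C\varepsilon(L^++m)+C\varepsilon^{-1}(1+\Xi+\xi+\zeta).$$

When $C\varepsilon\le\eta$, this gives

$$(1-C\varepsilon)L^+\le L^*+C\varepsilon^{-1}(1+\Xi+\xi+\zeta).$$

The last term has expectation $o(R^*)$. Since $L^*\ge(R^*-\zeta)/2$, $\Pr(\mathcal A)\to1$ and $\varepsilon$ is arbitrary, ALE follows. Since $\mathbb EL^*\le R^*$ and the bound in (11) is $o(R^*)$, AME follows as well. □

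*Proof of Proposition 4.3.* Take $c_0=(1-c_k-c_p)/2$ and $h\le1$. Put

$$\ell_M=1+\min\{\log\#\mathcal M,\ hR(M)\},\qquad t=\min\{\sqrt n,\ hR^*\}\to\infty .$$

By (C4), $\sum e^{-\ell_M}\le1$ for large $n$. The following statements hold simultaneously for all $M$ with probability tending to one.

By (3), $R(M)\le2L(M)$. By (12), $\|F_M-\Theta\|^2\le L(M)$. Since $N_M=E-(F_M-\Theta)$ and $\|E\|_{\rm op}\le3\sqrt n$,

$$\|N_M^\top N_M-E^\top E\|\le L(M)+6\sqrt{nL(M)} .$$

For large $n$, we have $1+\ell_M+t\le3h\min\{n,R(M)\}$. Lemma A.2(c), applied conditionally on $Z$ with $\ell_M+t$ in place of $t$, then gives

$$|\operatorname{tr}\{(U-I_p)(N_M^\top N_M-E^\top E)\}|\le C\sqrt h\,L(M).$$

So the third line of (13) at $M=\hat M$ is at most $C\sqrt h\,L(\hat M)$. By (14) with $\delta=\sqrt h$, the second line satisfies the same bound. The difference of the criteria is nonpositive. Therefore, by (12),

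$$L(\hat M)-L^*\le(C\sqrt h+\omega_1/\nu)L(\hat M).$$

As $\omega_1/\nu\to0$, the result follows for sufficiently small $h_0$. □
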